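# Convex Min-Min Problems with Smoothness Only at the Optimal Value of the Low-Dimensional Variable: The Complexity Exponent Is (d+1)/(d+3)

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nested methods for convex min-min problems pay for the worst condition number $\kappa$ of the interior problem over all values of the exterior variable $x\in\mathbb R^d$. We determine how much is gained if the interior problem has a better condition number $\kappa_*$ at the unknown optimal $x$. The objective is assumed to be Lipschitz in $x$, and the exterior problem to have a sharp minimum. For fixed $d$, a fixed ratio of the Lipschitz and sharpness constants, and large interior dimension, the first-order oracle complexity is $T\log(1/\varepsilon)$ up to powers of $\log T$, where $T=\min\{\sqrt\kappa,\ \kappa_*^{(d+1)/(d+3)}\}$. The upper bound is deterministic and allows $\kappa=\infty$. The lower bound holds for all randomized methods with bounded queries. Thus smoothness at the optimal $x$ alone gives full acceleration, up to logarithms, only for $d=1$, but gives partial acceleration for every $d$. For $d\geqslant2$, acceleration is impossible without a bound on the above ratio.

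*Keywords:* convex optimization, min-min problem, oracle complexity, lower bound, fast gradient method, partial smoothness

## 1. INTRODUCTION

Accelerated methods replace the condition number of a smooth problem by its square root. Much work has gone into retaining this gain when the objective is smooth in only some of its variables. Gladin, Alkousa, and Gasnikov [1] considered the problem

$$\min_{x}\min_{y}F(x,y),\qquad x\in\mathbb R^d,\quad y\in\mathbb R^n,\quad d\ll n,\tag{1}$$

over compact convex sets. Here $F$ is jointly convex, and every *slice* $F(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex. By running the fast gradient method inside Vaidya's method, they solved (1) with $\widetilde{\mathcal O}(d\sqrt\kappa)$ oracle calls, where $\kappa=L/\mu$. Later results on min-min problems [2] and on saddle point problems with a small block [3] also use one smoothness constant for all slices.

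However, the solution lies in the single slice $x=x_*$, whose smoothness constant $L_*$ can be far smaller than $L$. For example, let $g$ be smooth and strongly convex and let $A\ne0$. The function

$$g(y)+\|x-x_*\|+\max\{\|x-x_*\|,\|Ay\|^2\}$$

has exactly one smooth slice. Since $x$ is low-dimensional, one may hope that this slice is cheap to find, so that $\kappa$ can be replaced by $\kappa_*=L_*/\mu$ in the estimate of [1].

This paper determines how far such an improvement can go when $F$ is Lipschitz in $x$ and grows at least linearly away from the optimal slice. For fixed $d$ and a fixed ratio of these two constants, the optimal factor in front of $\log(1/\varepsilon)$ is, up to logarithms,

$$T=\min\left\{\sqrt\kappa,\ \kappa_*^{(d+1)/(d+3)}\right\};\tag{2}$$

see Theorems 1 and 2. The exponents for $d=1,2,3,\dots$ are $1/2,\ 3/5,\ 2/3,\dots$. The lower bound includes the factor $\log(1/\varepsilon)$, so the excess over $\sqrt{\kappa_*}$ is not a one-time cost of identifying the slice. Theorem 3 shows that the growth assumption cannot be dropped for $d\geqslant2$.

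The setting is close to partial smoothness [4], with a flat active manifold whose direction is known and whose position is not. Davis and Jiang [5] proved local nearly linear convergence for curved manifolds of any codimension under additional regularity conditions. Accelerated methods are known for functions with finitely many smooth pieces [6]. On the other hand, a quadratic upper bound at the minimizer alone does not permit acceleration [7]. One can regard a nearby slice as an inexact oracle for the optimal one, but accelerated methods accumulate the resulting errors [8]. For our class with $L=\infty$, we know of no earlier upper bound sublinear in $\kappa_*$, and of no lower bound with an exponent above the classical $1/2$.

Several ingredients are borrowed. The alternative between a descent step for a large gradient and a long step for a small one is that of linear coupling [9]. The regions used in our search are analogs of Macbeath regions from polytope approximation; see, e.g., [10]. The lower bounds build on maxima of affine functions [11], their smoothing [12], and random rotations [13]. The new elements are the sweep with its counting argument, and a construction that smooths one hidden slice while leaving almost all oracle answers unchanged.

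Section 2 collects the tools. Section 3 states the problem and the theorems and describes the method. Section 4 constructs the hard functions. The proofs are in the Appendix.

## 2. THE METHODS USED

Throughout, $\|\cdot\|$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### 2.1. Fast Gradient Method

For an $L$-smooth $\mu$-strongly convex function, the restarted fast gradient method reduces the error in the function value by a factor $q\geqslant2$ in $\mathcal O(\sqrt{L/\mu}\log q)$ calls; see [1, Sec. 2.1].

### 2.2. Two Facts from Convex Geometry

A convex body $P\subset\mathbb R^q$ with centroid $c$ satisfies $-(P-c)\subseteq q(P-c)$ [14]. Hence

$$c+(P-P)/(q+1)\subseteq P.\tag{3}$$

Next, let a compact set $X$ affinely span $\mathbb R^q$, and let $V$ be a simplex of maximum volume with vertices in $X$. By maximality, all barycentric coordinates of points of $X$ are at most 1. These inequalities define a simplex $V^+$ such that

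$$X\subseteq V^+,\qquad \operatorname{vol}V^+=q^q\operatorname{vol}V.\tag{4}$$

### 2.3. Smoothed Maxima

Let $\Sigma$ be the probability simplex in $\mathbb R^k$. For a nonempty closed convex set $\mathcal P\subseteq\Sigma$, put

$$S_{\mathcal P,\eta}(r)=\max_{p\in\mathcal P}\left\{\langle p,r\rangle-\tfrac\eta2\|p\|^2\right\}.$$

This function is convex, nondecreasing, and $1/\eta$-smooth, and its gradient is the maximizer $p$ [15].

Given $\delta>0$, let $\chi(r)=|r|$ for $|r|\geqslant\delta/2$ and $\chi(r)=r^2/\delta+\delta/4$ otherwise. Define

$$a\vee b=\frac{a+b}2+\chi\Big(\frac{a-b}2\Big).$$

This function is convex, and its gradient is a probability vector. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\delta/4$, and it equals $\max\{a,b\}$ if $|a-b|\geqslant\delta$.

For fixed $y$ and $h$, write $[g]=g(y+h)-g(y)$ and $\mathcal D(g)=[g]-\langle\nabla g(y),h\rangle$. Since $\chi$ is $2/\delta$-smooth, differentiable convex functions satisfy

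$$\mathcal D(g_1\vee g_2)\leqslant\max\{\mathcal D(g_1),\mathcal D(g_2)\}+\frac{([g_1]-[g_2])^2}{4\delta}.\tag{5}$$

## 3. STATEMENT OF THE PROBLEM AND THE RESULTS OBTAINED

Consider (1) without constraints. Let $f(x)=\min_yF(x,y)$, let $(x_*,y_*)$ be the solution, and let $F_*$ be the optimal value.

**Definition 1.** Let $0<\mu\leqslant L_*\leqslant L\leqslant\infty$ with $L_*<\infty$, let $0<\sigma\leqslant M$, and let $\Delta>0$. The class $\mathcal F$ consists of the jointly convex functions with $F(0,0)-F_*\leqslant\Delta$ that satisfy the following conditions.

1. Every slice is $\mu$-strongly convex and $L$-smooth. For $L=\infty$, no smoothness is required.
2. The optimal slice $F(x_*,\cdot)$ is $L_*$-smooth.
3. $F$ is $M$-Lipschitz in $x$, and $f(x)\geqslant F_*+\sigma\|x-x_*\|$ for all $x$.

Put $\rho=M/\sigma$ and define $T$ by (2). One oracle call returns $F(x,y)$ and a subgradient of $F$ at $(x,y)$. A method knows the parameters of the class, and only its total number of calls is counted. An $\varepsilon$-solution is a point with $F\leqslant F_*+\varepsilon$.

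**Theorem 1.** *For every $n$ and every $0<\varepsilon\leqslant\Delta/2$, a deterministic method finds an $\varepsilon$-solution for each $F\in\mathcal F$ in at most*

$$C(d,\rho)\,T\log^2(2T)\,\log\frac\Delta\varepsilon$$

*calls.*

For the lower bounds we keep $y$ in a compact set, as in [1]. A method is called *$R$-bounded* if its queries and its output satisfy $\|y\|\leqslant R$. It *solves* $\mathcal F$ if it returns an $\varepsilon$-solution with probability at least $1/2$ for every $F\in\mathcal F$.

**Theorem 2.** *For every $d\geqslant1$ there are $c_d,T_d>0$ with the following property. Let $T\geqslant T_d$, $\rho\geqslant1$, $0<\varepsilon\leqslant\Delta/13$, and $R<\infty$. If $n$ is sufficiently large in terms of all these parameters, then every randomized $R$-bounded method that solves $\mathcal F$ makes, in the worst case, at least*

$$c_d\,\frac{T}{\log^2T}\,\log\frac\Delta\varepsilon$$

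*calls.*

**Theorem 3.** *For every $d\geqslant2$ there are $c_d,T_d>0$ with the following property. Let $T'=\min\{\sqrt\kappa,\ \kappa_*,\ \rho^{(d-1)/2}\}\geqslant T_d$, $0<\varepsilon\leqslant\Delta/13$, and $R<\infty$. If $n$ is sufficiently large, then every randomized $R$-bounded method that solves $\mathcal F$ makes at least $c_dT'$ calls in the worst case.*

In particular, if $d\geqslant2$ and neither $\kappa$ nor $\rho$ is bounded, then $\Omega(\kappa_*)$ calls are necessary.

### 3.1. Halving the Error

Suppose that $F(x_0,y_0)-F_*\leqslant D$. Then $\|x_0-x_*\|\leqslant D/\sigma$. Put $D'=D/16$. Cover the ball of radius $D/\sigma$ about $x_0$ by at most $(1+32\rho)^d$ balls of radius $D'/M$ centered in it. For each center $c$, consider

$$(x,y)\mapsto F\big(c+D'x/M,\ \sqrt{D'/L_*}\,y\big)/D'.$$

We keep the same notation for the rescaled function and points. For a ball containing the optimal $x$, we have

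$$\begin{gathered}F\text{ is 1-Lipschitz in }x,\qquad\|x_*\|\leqslant1,\qquad F(0,y_0)\leqslant F_*+16(1+\rho),\\ \varphi:=F(x_*,\cdot)\text{ is 1-smooth and }1/\kappa_*\text{-strongly convex}.\end{gathered}\tag{6}$$

Under (6), a point with $F\leqslant F_*+8$ has error at most $D/2$ in the original scale. We run one of the following two approaches on each ball, with a fixed budget of calls, and keep the best point queried.

**Approach 1** (the case $T=\sqrt\kappa$). Apply the fast gradient method to $F(0,\cdot)$, starting at $y_0$.

**Approach 2** (the main case). Apply Algorithm 1 below.

### 3.2. The Sweep

Write $x=(\xi,\tau)$, where $\xi\in\mathbb R^{d-1}$ and $\tau\in\mathbb R$. For $d=1$, the space of $\xi$ is a single point. The algorithm increases $\tau$ from $-1$ to $1$ in steps of

$$\delta=1\big/\big\lceil\kappa_*^{2/(d+3)}\big\rceil.$$

It stores *records* $(\xi_i,y_i,v_i)$ such that $F(\xi_i,\tau,y_i)\leqslant v_i+\tau$. By the Lipschitz condition, a record remains valid when $\tau$ increases. Define

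$$u(\xi)=\min_\lambda\Big\{\sum_i\lambda_iv_i+\Big\|\xi-\sum_i\lambda_i\xi_i\Big\|\Big\},$$

where $\lambda$ ranges over probability vectors, and put $Y(\xi)=\sum_i\lambda_iy_i$ for a minimizing $\lambda$. The function $u$ is convex and 1-Lipschitz, and adding a record can only decrease it. Joint convexity gives

$$F(\xi,\tau,Y(\xi))\leqslant u(\xi)+\tau.\tag{7}$$

Put $w=u+\frac12\|\cdot\|^2$ and $w_s=w-\langle s,\cdot\rangle$. At a point $\xi$, let

$$P=\{s:\ w(\xi+e)\geqslant w(\xi)+\langle s,e\rangle-\delta\ \ \forall e\}$$

be the set of $\delta$-subgradients of $w$, and define

$$|e|=\max_{s,s'\in P}\langle s-s',e\rangle,\qquad E=\{e:\ |e|\leqslant\delta\}.$$

**Assertion 1.** *Let $\|\xi\|\leqslant1$.*

*(a) The set $E$ is a symmetric convex body in the ball of radius $\sqrt\delta$, and $u(\xi+e)+u(\xi-e)\leqslant2u(\xi)+2\delta$ for all $e\in E$.*

*(b) There is an $s\in d^{-3/2}\sqrt\delta\,\mathbb Z^{d-1}$ with $\|s\|\leqslant4$ such that, for all $e$,*

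$$w_s(\xi+e)\geqslant w_s(\xi)-\delta+|e|/(2d).\tag{8}$$

**Algorithm 1.** The sweep.

Start with $z=y_0$ and the record $(0,\,y_0,\,F(0,y_0)+2)$. For each $\tau=-1,-1+\delta,\dots,1$, declare the unit ball of $\mathbb R^{d-1}$ unmarked, and repeat the following *test* while this ball contains an unmarked point.

1. Choose an unmarked $\xi$ in the ball. Choose $e_1,\dots,e_{d-1}\in E$ maximizing $|\det(e_1,\dots,e_{d-1})|$, and let $e_0=0$. Put
$$y=\frac1{2d}\sum_{i=0}^{d-1}\big(Y(\xi+e_i)+Y(\xi-e_i)\big),\qquad a=u(\xi)+\tau,\qquad\psi=F(\xi,\tau,\cdot).$$
2. Query $\psi$ at $y$ and $z$ and bisect $[y,z]$ until one of the following is found:
   - a point $y'$ with $\psi(y')\leqslant a-2\delta$, in which case go to step 4;
   - an affine function $\ell\leqslant\psi$ with $\ell(y),\ell(z)\geqslant a-3\delta$.
3. Put $g=\nabla\ell$. If $\|g\|^2\leqslant121d\delta$, set $z:=z-g/(121d\delta)$ and end the test (a *long step*). Otherwise put $y'=y-\sqrt{\delta/d}\;g/\|g\|$.
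4. If $\psi(y')\leqslant a-2\delta$, add the record $(\xi,\,y',\,u(\xi)-2\delta)$ (a *descent*). Otherwise mark the set $\xi+\operatorname{conv}\{\pm e_i\}$ (an *exclusion*).

**Assertion 2.** *Under conditions (6), Algorithm 1 queries a point with $F\leqslant F_*+8$ within $C(d,\rho)\,\kappa_*^{(d+1)/(d+3)}\log^2(2\kappa_*)$ calls.*

The proof shows that there are $\mathcal O(\kappa_*\delta)$ long steps and $\widetilde{\mathcal O}(\delta^{-(d+1)/2})$ other tests. Our choice of $\delta$ balances these two counts.

**Remark 1.** In both approaches, the number and lengths of the steps are bounded independently of $n$. The method of Theorem 1 is therefore $R$-bounded for some $R$ independent of $n$, and Theorem 2 applies to it.

## 4. THE HARD FUNCTIONS

In this section and its proofs, $C$ and $c$ denote positive constants depending only on $d$. Let $\mathcal B$ be the unit ball of $\mathbb R^d$, let $Z=\mathcal B\times[10,11]$, and let $k$ be a sufficiently large integer.

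**Assertion 3.** *There are an integer $m\leqslant C\log k$ and points $(s_i,b_i)\in Z$, $i=1,\dots,k$, such that every convex subset of $Z$ of volume at most $\operatorname{vol}(Z)/k$ contains fewer than $m/2$ of them.*

### 4.1. One Scale

Fix such points and put

$$a_i(x)=\langle s_i,x\rangle+b_i,\qquad\delta=\gamma k^{-2/(d+1)},\qquad\eta=\gamma/k.$$

Here $\gamma=\gamma(d)\leqslant1/100$ is sufficiently small. Note that $\eta\leqslant\delta$. This value of $\delta$ is used in $\chi$ and $\vee$. For $\omega\in\mathcal B$, define

$$\operatorname{dev}_p(x)=\min_{\beta\in\mathbb R}\sum_ip_i|a_i(x)-\beta|,$$

$$\mathcal P=\{p\in\Sigma:\ p_i\leqslant1/m\ \ \forall i\},\qquad\mathcal P_\omega=\{p\in\mathcal P:\ \operatorname{dev}_p(\omega)\geqslant18\delta\}.$$

The set $\mathcal P_\omega$ is closed and convex, because $\operatorname{dev}_p$ is continuous and concave in $p$. Let $\theta(r)=r+\chi(r)/2$, applied to vectors coordinatewise. For $t\in\mathbb R^k$, put

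$$\Phi(x,t)=S_{\Sigma,\delta}(a(x)+\theta(t)),\qquad B(x,t)=S_{\mathcal P,\eta}(a(x)+t),\qquad B_\omega(x,t)=S_{\mathcal P_\omega,\eta}(a(x)+t),$$

$$\Gamma(x,t)=\sqrt{1+\|x\|^2}+B(0,t)-6,$$

$$W=\big(\Phi\vee(B+4\delta)\big)\vee\Gamma,\qquad W_\omega=\big(\Phi\vee(B_\omega+4\delta)\big)\vee\Gamma.$$

If $\mathcal P_\omega$ is empty, the branch $B_\omega+4\delta$ is omitted.

The function $\Phi$ has the desired smoothness, but its gradient reveals many coordinates when many pieces are nearly tied. At such points the less smooth branch $B+4\delta$ covers it. Passing to $B_\omega$ removes this cover from the slice $x=\omega$, and a given query is unlikely to detect the change. The branch $\Gamma$ handles queries with large $\|x\|$.

Let $\bar t$ be the mean of the coordinates of $t$. For $A\subseteq\{1,\dots,k\}$, let $t_A$ be $t$ with the coordinates outside $A$ replaced by zeros. We call $t$ *$A$-small* if $|t_i|<\eta/4$ for all $i\notin A$. We call $\omega$ *exceptional* for $(x,t)$ if $\nabla_tB(x,t)\notin\mathcal P_\omega$.

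**Assertion 4.**

*(a) $W_\omega$ is convex and differentiable. It is 1-Lipschitz in $x$, and it is $3/2$-Lipschitz and $C/\eta$-smooth in $t$. If $t$ is $\varnothing$-small, then $W_\omega(x,t)\leqslant\|x\|+12$.*

*(b) If $\|x-\omega\|\leqslant\delta$, then $W_\omega(x,\cdot)$ is $4/\delta$-smooth and $W_\omega(x,-30\cdot\mathbf 1)\leqslant-2$.*

*(c) For every $x$ and every $A$ with $|A|\leqslant k/2$, there is a set $A'=A'(A,x)\supseteq A$ with $|A'|\leqslant|A|+4m$ such that, for every $A$-small $t$, each of $W$ and $B$ has the same value and gradient at $(x,t)$ as at $(x,t_{A'})$. For these $t$ and all $\omega$,*

$$W_\omega(x,t)\geqslant\|x\|+3+\max\{\bar t,0\}.$$

*(d) If $\omega$ is not exceptional for $(x,t)$, then $W_\omega$ and $W$ have the same value and gradient at $(x,t)$. For fixed $(x,t)$, a uniformly distributed $\omega\in\mathcal B$ is exceptional with probability at most $1/k$.*

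### 4.2. Many Scales

Take $\omega_1,\dots,\omega_J\in\mathcal B$ and $n\times k$ matrices $U_1,\dots,U_J$ whose $Jk$ columns are orthonormal. Put

$$r_j=(\delta/2)^{j-1},\qquad c_1=0,\qquad c_{j+1}=c_j+r_j\omega_j,$$

$$x^j=(x-c_j)/r_j,\qquad t^j=30\sqrt{k/r_j}\;U_j^\top y.$$

Starting from $H_{J+1}=\|x-c_{J+1}\|$, define

$$H_j=r_j\left(W_{\omega_j}(x^j,t^j)\vee\Big(\frac{H_{j+1}}{r_j}+\frac{\bar t^j}{30}+\frac12\Big)\right),\qquad F=\frac12\|y\|^2+H_1.\tag{9}$$

**Assertion 5.** *The function (9) has $x_*=c_{J+1}$ and $F_*=0$. It belongs to $\mathcal F$ with*

$$\mu=M=\sigma=1,\qquad\Delta=13,\qquad L=Ck^2,\qquad L_*=Ck^{(d+3)/(d+1)},$$

*where $C$ does not depend on $J$.*

## 5. CONCLUSIONS

For fixed $d$ and $\rho$ and large $n$, Theorems 1 and 2 determine the optimal linear rate on $\mathcal F$ up to powers of $\log T$. Up to these factors, the dependence $\sqrt\kappa$ in [1] can be improved on this class exactly when $\kappa$ exceeds $\kappa_*^{2(d+1)/(d+3)}$. It can be replaced by $\sqrt{\kappa_*}$ for all $\kappa$ only when $d=1$.

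These results concern the total number of oracle calls. We do not bound the arithmetic cost of Algorithm 1, and the upper bound is proved for unconstrained problems. Our constant $C(d,\rho)$ is at least exponential in $d$. Theorem 3 shows that it must depend on $\rho$ for $d\geqslant2$, but its optimal order remains open.

## APPENDIX

**Proof of Assertion 1.** The case $d=1$ is trivial, so let $d\geqslant2$. Take $s_0\in\partial w(\xi)$. Since $w$ is 1-strongly convex, $P$ contains the ball of radius $\sqrt{2\delta}$ about $s_0$. Taking unit vectors $e$ in the definition of $P$ gives $\|s\|\leqslant4$ on $P$. Thus $|\cdot|$ is a norm with $|e|\geqslant2\sqrt{2\delta}\|e\|$, which gives the first claim in (a).

Let $\tilde w(e)=w_{s_0}(\xi+e)-w_{s_0}(\xi)\geqslant0$, and suppose that $\tilde w(e)>\delta$. Choose $t\in(0,1)$ with $\tilde w(te)=\delta$, and take $r\in\partial\tilde w(te)$. Then $\langle r,te\rangle\geqslant\delta$, so $\lambda=\delta/\langle r,te\rangle\in(0,1]$. For all $e'$,

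$$\tilde w(e')\geqslant\lambda\tilde w(e')\geqslant\langle\lambda r,e'\rangle-\delta.$$

Hence $s_0+\lambda r\in P$, and $|e|\geqslant\langle\lambda r,e\rangle=\delta/t>\delta$. Consequently, $\tilde w(\pm e)\leqslant\delta$ for $e\in E$. The second difference of $u$ does not exceed that of $w$, so (a) follows.

Let $c$ be the centroid of $P$. The set $c+(P-P)/(2d)$ contains a ball of radius $\sqrt\delta/d$, and hence a point $s$ of the stated grid. By (3) with $q=d-1$, we have $s+(P-P)/(2d)\subseteq P$. This gives $\|s\|\leqslant4$ and (8). ■

**Proof of Assertion 2.** Here $C$ depends on $d$ and $\rho$. Consider the part of the run during which all queried values exceed $F_*+8$. We show that the sweep cannot finish during this part, and we bound its length.

By (7) and the choice of the first record,

$$F_*-1\leqslant u(\xi)\leqslant F_*+C+\|\xi\|.\tag{A.1}$$

In each test, (6), (7), and Assertion 1(a) give

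$$|\psi-\varphi|\leqslant3,\qquad\psi(y)\leqslant a+\delta\leqslant F_*+C.\tag{A.2}$$

Strong convexity of $\varphi$ then yields $\|y-y_*\|^2\leqslant C\kappa_*$. Likewise, $\|y_0-y_*\|^2\leqslant C\kappa_*$.

*Step 1: the long steps.* Since $\psi(y)>F_*+8$, inequalities (A.2) give

$$\langle g,z-y_*\rangle=\ell(z)-\ell(y_*)\geqslant a-3\delta-(F_*+3)\geqslant1.$$

A long step therefore decreases $\|z-y_*\|^2$ by at least $1/(121d\delta)$. So there are at most $C\kappa_*\delta$ long steps, and $\|z-y_*\|^2\leqslant C\kappa_*$ throughout.

*Step 2: the bisection.* On the segment $y+[-1,2](z-y)$, we have $F_*\leqslant\psi\leqslant F_*+C\kappa_*$. Hence all slopes of $t\mapsto\psi(y+t(z-y))$ on $[0,1]$ have magnitude at most $C\kappa_*$. Each call supplies a supporting affine minorant of $\psi$.

Suppose that all values found exceed $a-2\delta$. If the slope at $y$ is nonnegative, or the slope at $z$ is nonpositive, the corresponding minorant serves as $\ell$. Otherwise, bisect while keeping a negative slope at the left endpoint and a nonnegative slope at the right one. Some convex combination of the two endpoint minorants is constant on $[y,z]$. Its value is at least $a-3\delta$ once the parameter interval is shorter than $\delta/(C\kappa_*)$. Thus each test costs at most $C\log(2\kappa_*)$ calls.

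*Step 3: the sweep cannot pass $x_*=(\xi_*,\tau_*)$.* Let $|\tau-\tau_*|\leqslant\delta$, and consider a test with $\xi_*\in\xi+\operatorname{conv}\{\pm e_i\}$. Denote the $2d$ points $\xi\pm e_i$ by $\zeta_\nu$. Write $\xi_*=\sum_\nu\lambda_\nu\zeta_\nu$ as a convex combination, and put $\bar y=\sum_\nu\lambda_\nu Y(\zeta_\nu)$. By (7),

$$\varphi(\bar y)\leqslant\delta+\sum_\nu\lambda_\nu\big(u(\zeta_\nu)+\tau\big).$$

For every $h\in\mathbb R^n$, we have the convex combination

$$(\xi,y+h)=\frac1{2d}(\xi_*,\ \bar y+2dh)+\sum_\nu\frac{1-\lambda_\nu}{2d}\big(\zeta_\nu,Y(\zeta_\nu)\big).$$

At the first point use $F(\xi_*,\tau,\cdot)\leqslant\varphi+\delta$ and the smoothness of $\varphi$. At the others use (7). Together with Assertion 1(a), this gives

$$\psi(y+h)\leqslant a+2\delta+\langle\nabla\varphi(\bar y),h\rangle+d\|h\|^2.\tag{A.3}$$

Suppose that the test produces $\ell$ with $\|g\|^2>121d\delta$, and take $h=\sqrt{\delta/d}\,g/\|g\|$. By (A.3), $\psi(y+h)+\psi(y-h)\leqslant2a+6\delta$. Also, $\psi(y+h)\geqslant\ell(y+h)\geqslant a+8\delta$. Hence $\psi(y-h)\leqslant a-2\delta$, and the test is a descent.

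Thus $\xi_*$ is never marked at this value of $\tau$, and the sweep does not finish.

*Step 4: the descents and exclusions.* Give each such test the label $(s,\tau,l)$, where $s$ is supplied by Assertion 1(b) and $l=\lfloor\delta^{-1}\min w_s\rfloor$ is computed at the start of the test.

There are at most $C\delta^{-(d-1)/2}$ values of $s$. By (A.1), $F_*-9\leqslant\min w_s\leqslant F_*+C$. For fixed $s$, the number $l$ never increases and $\tau$ never decreases, so at most $C/\delta$ pairs $(\tau,l)$ occur. In total, at most $C\delta^{-(d+1)/2}$ labels occur.

By (8), the tested point satisfies

$$l\delta\leqslant w_s(\xi)\leqslant\min w_s+\delta<(l+2)\delta.\tag{A.4}$$

A descent lowers $w_s(\xi)$ by at least $2\delta$, and hence lowers $\min w_s$ by at least $\delta$. So each label has at most one descent.

For $d=1$, each label also has at most one exclusion. Let $d\geqslant2$, and number the exclusions with a given label in chronological order. For the $i$th exclusion, let $\xi_i$ and $E_i$ be the tested point and its set $E$, and let $K_i=\{w_s\leqslant(l+3)\delta\}$ at that time. The convex sets $K_i$ increase with $i$.

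Since $w_s$ is 7-Lipschitz on the ball of radius 2, (A.4) shows that $K_i$ contains a ball of radius $\delta/7$. By (8) and (A.4),

$$K_i\subseteq\xi_i+8dE_i.$$

Thus the volumes of the $K_i$ differ by a factor of at most $(56d/\sqrt\delta)^{d-1}$. Split the exclusions into at most $C\log(2/\delta)$ consecutive groups, within each of which the volume at most doubles.

Consider one group, with first set $K$ and last set $K'$, and put $\beta=1/(16d^2)$. By Cramer's rule and the maximality of the determinant, exclusion $i$ marks all of $\xi_i+E_i/d$. Moreover,

$$E_i/d\supseteq\beta(K_i-K_i)\supseteq\beta(K-K).$$

Later tested points are unmarked, so the sets $\xi_i+\beta K$ are pairwise disjoint. They all lie in $K'+\beta K'=(1+\beta)K'$. Comparing volumes, we see that the group has at most $2(1+1/\beta)^{d-1}$ members.

Altogether, the number of tests is at most

$$C\kappa_*\delta+C\delta^{-(d+1)/2}\log(2/\delta).$$

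Substituting $\delta$ and using Step 2 completes the proof. ■

**Proof of Theorem 1.** Under (6), we have $F_*\leqslant\min_yF(0,y)\leqslant F_*+1$. Hence Approach 1 reaches the value $F_*+8$ in $C(\rho)\sqrt\kappa$ calls. For Approach 2, use Assertion 2. With these budgets on each of the at most $(1+32\rho)^d$ balls, the error bound is halved in $C(d,\rho)T\log^2(2T)$ calls. Repeat this $\lceil\log_2(\Delta/\varepsilon)\rceil$ times. ■

**Proof of Assertion 3.** Draw the points independently and uniformly from $Z$, and put $q=d+1$. Almost surely they are in general position. Suppose that a convex set of relative volume at most $1/k$ contains $r+q+1$ of them. By (4), some $q+1$ of these points span a simplex $V$ such that $V^+$ has relative volume at most $q^q/k$ and contains $r$ other points. The probability of this event is at most

$$k^{q+1}\binom kr\Big(\frac{q^q}k\Big)^r\leqslant\frac{k^{q+1}q^{qr}}{r!},$$

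which is less than 1 for $r=\lceil C\log k\rceil$. Take $m=2(r+q+1)$. ■

**Proof of Assertion 4.** Put $G=\max_i\{a_i(x)+\theta(t_i)\}$, so that $G-\delta/2\leqslant\Phi\leqslant G$. The function $\theta$ is convex, $3/2$-Lipschitz, and $1/\delta$-smooth. It satisfies

$$\beta r\leqslant\theta(r)\leqslant\tfrac32|r|+\delta/8\qquad\text{for all }\beta\in[1/2,3/2].\tag{A.5}$$

In particular, $\Phi$ is $4/\delta$-smooth in $t$.

(a) Convexity, differentiability, and the Lipschitz bounds follow from Section 2.3. Smoothness follows from (5). For $\varnothing$-small $t$, each of the three branches is at most $\|x\|+11+5\delta$, and the two operations $\vee$ add at most $\delta/2$.

(b) Let $p\in\mathcal P_\omega$. Since $\operatorname{dev}_p$ is 1-Lipschitz, $\operatorname{dev}_p(x)\geqslant17\delta$. The optimality condition in the definition of $\operatorname{dev}_p(x)$ supplies numbers $\nu_i\in[-1,1]$ with

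$$\sum_ip_i\nu_i=0,\qquad\sum_ip_i\nu_ia_i(x)=\operatorname{dev}_p(x).$$

The numbers $q_i=p_i(1+\nu_i/3)$ form a probability vector, and $q_i\theta(t_i)\geqslant p_it_i$ by (A.5). Therefore

$$G\geqslant\langle q,a(x)+\theta(t)\rangle\geqslant\langle p,a(x)+t\rangle+17\delta/3.$$

It follows that $B_\omega+4\delta\leqslant G-5\delta/3<\Phi-\delta$. Since $\|x\|\leqslant2$, we also have $\Gamma\leqslant\sqrt5+(G+2)-6<\Phi-\delta$. Thus $W_\omega(x,\cdot)=\Phi(x,\cdot)$. At $t=-30\cdot\mathbf1$, this function is at most $13-15=-2$.

(c) In the definition of $B(0,t)$, take $p$ uniform on all indices, and then uniform on $m$ indices outside $A$. This gives $B(0,t)\geqslant10+\max\{\bar t,0\}-\eta$. The stated lower bound follows from $W_\omega\geqslant\Gamma$.

Obtain $A'$ by adding to $A$ the $2m$ indices outside $A$ with the largest $a_i(x)$, and the $2m$ indices outside $A$ with the largest $a_i(0)$. Break ties by index. Let $I$ consist of the first $m$ indices in the former list. By Assertion 3, an interval of length $1/k$ contains fewer than $m/2$ of the numbers $a_i(x)$. Hence

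$$a_l(x)-a_i(x)>1/k\qquad(l\in I,\ i\notin A').\tag{A.6}$$

Fix $i\notin A'$ and an $A$-small $t$. Suppose that the maximizer $p$ in $B(x,t)$ has $p_i>0$. Then $p_l<1/m$ for some $l\in I$. Moving mass from $i$ to $l$ increases the maximized expression at a rate of at least $1/k-\eta/2-\eta>0$, a contradiction. Thus $\partial B/\partial t_i=0$. The same argument at $x=0$ gives $\partial\Gamma/\partial t_i=0$.

Now suppose that $\partial\Phi/\partial t_i\ne0$. The optimality condition in $S_{\Sigma,\delta}$ gives $a_i(x)+\theta(t_i)\geqslant G-\delta$. By (A.5), $a_i(x)\geqslant G-3\delta/2$. Taking $p$ uniform on $I$, we obtain $B\geqslant G-9\delta/4$. Then $B+4\delta>\Phi+\delta$, so the branch $\Phi$ has zero weight in $W$.

In every case, $\partial W/\partial t_i=0$. This holds on the open convex set of $A$-small vectors $t$. It also holds in a neighborhood of $x$, because (A.6) is strict. On this region, $W$ and $B$ do not depend on the coordinates outside $A'$, which proves (c).

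(d) Let $p=\nabla_tB(x,t)$. If $p\in\mathcal P_\omega$, then $p$ is also the maximizer in $B_\omega(x,t)$. This proves the first claim.

All exceptional $\omega$ lie in the compact set $X=\{\omega\in\mathcal B:\operatorname{dev}_p(\omega)\leqslant18\delta\}$. Assume that $\operatorname{vol}X>0$. By (4), $X$ contains the vertices $\zeta_0,\dots,\zeta_d$ of a simplex of volume at least $d^{-d}\operatorname{vol}X$. Let $\beta_l$ attain the minimum in $\operatorname{dev}_p(\zeta_l)$, and consider the parallelepiped

$$\Pi=\big\{(s,b):\ |\langle s,\zeta_l\rangle+b-\beta_l|\leqslant36(d+1)\delta,\quad l=0,\dots,d\big\}.$$

By Markov's inequality, the indices with $(s_i,b_i)\in\Pi$ have $p$-mass at least $1/2$. Since $p_i\leqslant1/m$, there are at least $m/2$ of them. Assertion 3 and a change of variables give

$$\frac{\operatorname{vol}Z}k<\operatorname{vol}\Pi\leqslant\frac{C\delta^{d+1}}{\operatorname{vol}X}.$$

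The probability in question is therefore at most $Ck\delta^{d+1}=C\gamma^{d+1}/k$, where $C$ does not depend on $\gamma$. Choose $\gamma$ so that this is at most $1/k$. ■

**Proof of Assertion 5.** By induction, every $H_j$ is convex, differentiable in $y$, and 1-Lipschitz in $x$. Put $y_j=-\sqrt{r_j/k}\,U_j\mathbf1$. These vectors are orthogonal, and

$$\|y_j\|^2=r_j,\qquad-\langle y_j,y\rangle=r_j\bar t^j/30.$$

Keeping only the second branch at each of the first $j-1$ levels of (9), we get

$$F\geqslant\frac12\Big\|y-\sum_{l<j}y_l\Big\|^2+H_j,\qquad1\leqslant j\leqslant J+1.\tag{A.7}$$

In particular, $F(x,y)\geqslant\|x-c_{J+1}\|$.

At $x=c_{J+1}$, we have $\|x^j-\omega_j\|\leqslant\sum_{l>j}r_l/r_j\leqslant\delta$. So Assertion 4(b) applies at every level. If, in addition, $y=\sum_jy_j$, then $t^j=-30\cdot\mathbf1$ for all $j$. Downward induction gives $H_j=-\frac12\sum_{l=j}^Jr_l$, because the first branch in (9) is at most $-2$ and the second is at least $-1$. Thus $F=0$ at this point. This proves that $x_*=c_{J+1}$, that $F_*=0$, and that condition 3 holds with $M=\sigma=1$.

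If $t^l,\dots,t^J$ are $\varnothing$-small, then Assertion 4(a) and downward induction give

$$H_l\leqslant\|x-c_l\|+13r_l.\tag{A.8}$$

Indeed, this bound at level $l+1$ implies $H_{l+1}/r_l\leqslant\|x^l\|+2$. In particular, $F(0,0)\leqslant13$.

It remains to check smoothness. Fix $x$ and an increment $h$ of $y$. Put

$$h_j=\|U_j^\top h\|,\qquad V_j=45\sqrt k\sum_{l=j}^J\sqrt{r_l}\,h_l.$$

By induction, the increments of both branches in (9), multiplied by $r_j$, have magnitude at most $V_j$, and so does $[H_j]$. If all the functions $W_{\omega_j}(x^j,\cdot)$ are $\Lambda$-smooth, then (5) gives

$$\mathcal D(H_j)\leqslant\mathcal D(H_{j+1})+450k\Lambda h_j^2+V_j^2/(\delta r_j).$$

Young's inequality for convolutions yields

$$\sum_j\frac{V_j^2}{r_j}=45^2k\sum_j\Big(\sum_{l\geqslant j}(\delta/2)^{(l-j)/2}h_l\Big)^2\leqslant Ck\|h\|^2.$$

Hence $\mathcal D(H_1)\leqslant Ck(\Lambda+1/\delta)\|h\|^2$. For a differentiable convex function, such a bound implies $2Ck(\Lambda+1/\delta)$-smoothness. Take $\Lambda=C/\eta$ for arbitrary $x$, and $\Lambda=4/\delta$ for $x=x_*$. ■

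**Proof of Theorem 2.** By rescaling $x$, $y$, and the values, assume that $\mu=\sigma=1$ and $\Delta=13$. Then $\varepsilon\leqslant1$. Take $k=\lfloor cT\rfloor$, with $c$ so small that Assertion 5 places the functions (9) in the given class. Put

$$N=\Big\lfloor\frac k{10m}\Big\rfloor,\qquad J=1+\Big\lfloor\frac{\log(1/\varepsilon)}{\log(2/\delta)}\Big\rfloor,$$

so that $r_J\geqslant\varepsilon$. Draw the $\omega_j$ uniformly from $\mathcal B$ and the columns of $(U_1,\dots,U_J)$ as a uniform orthonormal frame, all independently.

Suppose that a method makes fewer than $JN/2-1$ calls. Fix its random seed. Treat its output as one more query, and follow it by dummy queries at the origin.

*A simulated run.* The run has stages $j=1,\dots,J$. At the start of stage $j$, the data $U_l,\omega_l$ for $l<j$ have been revealed, and $A=\varnothing$. On a query $(x,y)$, compute $A'=A'(A,x^j)$ and reveal the columns of $U_j$ indexed by $A'$. There are two cases.

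- Suppose that this is not the $N$th query of the stage and that $\omega_j$ is not exceptional for $(x^j,t^j_{A'})$. Answer by (9), with $H_j$ replaced by $r_jW(x^j,t^j_{A'})$, and set $A:=A'$.
- Otherwise, reveal $U_j$ and $\omega_j$. Answer by (9), with $H_j$ replaced by $r_jW_{\omega_j}(x^j,t^j)$, and end the stage.

Throughout, $|A|\leqslant4mN\leqslant k/2$.

*The simulated run is long.* Condition on the frame and on $\omega_1,\dots,\omega_{j-1}$. The queries of stage $j$ form an initial segment of a sequence of $N$ queries that does not depend on $\omega_j$. By Assertion 4(d), the stage has fewer than $N$ queries with probability at most $N/k\leqslant1/10$. By Markov's inequality, the run has at least $JN/2$ queries with probability at least $4/5$.

*The simulated run is the true run.* Just before a query, condition on all the $\omega_j$ and on the columns revealed so far. The query is then determined. Each unrevealed column is uniform on the unit sphere in the orthogonal complement of the revealed ones. Its coordinate therefore satisfies

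$$\mathbb E(t_i^l)^2\leqslant\frac{900kR^2}{r_J(n-Jk)}.$$

There are at most $JN$ queries and $Jk$ columns. For large $n$, Chebyshev's inequality shows that, with probability at least $9/10$, every coordinate that is unrevealed at the time of a query has magnitude below $\eta/4$ at that query.

On this event, consider a query of stage $j$. By (A.8), $H_{j+1}/r_j\leqslant\|x^j\|+2$. By Assertion 4(c), the first branch of $H_j$ exceeds the second by at least $1/2$. Hence $H_j=r_jW_{\omega_j}(x^j,t^j)$ near the query, and $F$ is differentiable there. Assertions 4(c) and 4(d) show that the simulated answer is the true value and gradient of $F$. Moreover, (A.7) and Assertion 4(c) give $F\geqslant3r_j>\varepsilon$ at the query.

Thus the output is not an $\varepsilon$-solution with probability at least $7/10$. Averaging over the seed gives one function in $\mathcal F$ on which the method fails with at least this probability. Finally, for $T\geqslant T_d$,

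$$\frac{JN}2-1\geqslant c\,\frac T{\log^2T}\log\frac{13}\varepsilon.\qquad■$$

**Proof of Theorem 3.** Normalize as above, so that $M=\rho$. We use (9) with $J=1$ and different functions $W$ and $W_\omega$. Let

$$k=\lfloor cT'\rfloor,\qquad\delta=1/100,\qquad\eta=\delta/k,\qquad b_i=11-i/k,$$

and let $\omega$ be uniform on the unit sphere. For large $T_d$ we have $\rho\geqslant5$. The function

$$g(x)=0\vee(\rho\|x\|-\rho+4)$$

is then convex, continuously differentiable, and $\rho$-Lipschitz. It satisfies $g(0)=0$, $g(\omega)=4$, and $g(x)\geqslant\|x\|-1$.

Let $g_\omega$ be the supremum of those tangent affine functions of $g$ whose value at $\omega$ is at most 2. It is convex and $\rho$-Lipschitz, with $0\leqslant g_\omega\leqslant g$ and $g_\omega(\omega)\leqslant2$. Put

$$W=g(x)+S_{\Sigma,\eta}(b+t),\qquad W_\omega=\big(g(x)+S_{\Sigma,\delta}(b+t)-1\big)\vee\big(g_\omega(x)+S_{\Sigma,\eta}(b+t)\big).$$

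The two smoothed maxima differ by at most $\delta/2$. Hence $W_\omega(\omega,t)=3+S_{\Sigma,\delta}(b+t)$, which is 100-smooth and is below $-2$ at $t=-30\cdot\mathbf1$. Also, $W_\omega(0,0)\leqslant12$, and every slice of $W_\omega$ is 1-Lipschitz and $Ck$-smooth. The proof of Assertion 5 with $J=1$ now gives $x_*=\omega$ and $F_*=0$, with

$$\sigma=\mu=1,\qquad M=\rho,\qquad\Delta=13,\qquad L\leqslant Ck^2,\qquad L_*\leqslant Ck.$$

For small $c$, the function $F$ therefore belongs to the given class.

Now call $\omega$ exceptional for $x$ if $\langle x,\omega\rangle>(1-4/\rho)\|x\|$. This spherical cap has probability at most $C\rho^{-(d-1)/2}\leqslant1/k$. If $\omega$ is not exceptional, then the tangent of $g$ at $x$ has value at most $0\vee0=\delta/4$ at $\omega$. By continuity of $\nabla g$, we have $g_\omega=g$ near $x$, and so $W_\omega=W$ there.

The claims of Assertion 4(c) about $W$ and $W_\omega$ remain true when $A'$ is obtained by adding the smallest index outside $A$. Indeed, the offsets $b_i$ differ by at least $1/k$, so the argument that moves mass applies. The lower bound on $W_\omega$ follows from its first branch.

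Run the simulation from the proof of Theorem 2 with one stage and $N=\lfloor k/10\rfloor$. For large $n$, with probability at least $4/5$, no query is exceptional and all unrevealed coordinates are small. On this event the simulated answers are the true ones, and $F\geqslant3>\varepsilon$ at the first $N$ queries. Hence at least $N-1\geqslant c_dT'$ calls are necessary. ■
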